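# On the optimal rate of convergence of Stein variational gradient descent over all kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of Stein variational gradient descent depends on a positive definite kernel. We determine how much can be gained by choosing it well in the mean-field regime. We allow every continuous kernel with bounded diagonal, including matrix-valued, time-dependent and target-adapted ones. On the torus of dimension $d\ge3$, the best worst-case KL-divergence at time $T$ over a small Hölder ball of order $\gamma$ is of exact order $T^{-\max(2\gamma,d)/(d-2)}$. The lower bound also holds on $\mathbb R^d$, and its proof shows that no continuous kernel satisfies a Stein–Poincaré inequality when $d\ge2$. For $\gamma<d/2$ the optimal rate does not depend on smoothness, and it is faster than the linearised flow permits for any kernel. It is attained by kernels that make the flow store part of the entropy it releases and spend it on stirring.

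## 1 Introduction

Many tasks in Bayesian inference reduce to approximating a density $\pi\propto e^{-V}$. Stein variational gradient descent (SVGD), due to Liu and Wang (2016), moves particles along the direction of steepest descent of $\mathrm{KL}(\cdot|\pi)$ in a reproducing kernel Hilbert space (RKHS). For a matrix-valued kernel $K_t$, its mean-field equation is
$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t=-\int K_t(\cdot,y)\,[\nabla\rho_t(y)+\rho_t(y)\nabla V(y)]\,dy. \tag{1}$$
The usual algorithm has $K_t=kI$ for a scalar kernel $k$.

Duncan, Nüsken and Szpruch (2023) proposed to select the kernel by means of the curvature of the KL-divergence at equilibrium. This led them to the Stein–Poincaré inequality
$$\mathcal E_K(\phi):=\iint\nabla\phi(x)\cdot K(x,y)\nabla\phi(y)\,d\pi(x)\,d\pi(y)\ \ge\ \lambda\|\phi\|_{L^2(\pi)}^2 \tag{2}$$
for centred $\phi\in C_c^\infty$. They showed that (2) fails for differentiable kernels under a mild integrability condition. They also showed that in dimension one, for suitable targets, it holds for a nondifferentiable kernel with adapted tails. They identified the extension to higher dimensions as a key problem, experimented with kernels that become rougher over time, and left matrix-valued kernels for later study.

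We ask how far kernel design can go when all of these freedoms are granted.

### 1.1 Previous work

The gradient flow structure of (1) is due to Liu (2017), and the mean-field limit was proved by Lu et al. (2019). Wang et al. (2019) introduced matrix-valued kernels and described their behaviour under changes of variables. Chewi et al. (2020) built a kernel from the inverse Langevin generator, and Teolis and de Hoop (2026) studied smoothed and truncated versions. Melcher et al. (2025) select kernels adaptively.

Two works are closest to ours. Carrillo et al. (2024) proved a Stein–log-Sobolev inequality in every dimension, for weighted convolution kernels whose Fourier transform decays like $|\xi|^{-2}$. For $d\ge2$ these kernels are infinite on the diagonal. They also proved failure for several classes of kernels, leaving an intermediate range of regularity open.

Chizat et al. (2026) treated Riesz kernels on the torus. These have Fourier coefficients $|\xi|^{-2s}$ and are continuous when $s>d/2$. For $s>1$ and data in $H^\gamma$ close to the target, with $\gamma>\max(d/2,s-1)$, they proved $\mathrm{KL}(\rho_t|\pi)\le Ct^{-\gamma/(s-1)}$. Using the linearised equation, they showed that this exponent is sharp for these kernels and the uniform target. Neither work bounds what an arbitrary kernel can achieve.

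Our construction borrows three ideas from elsewhere. The first is that stirring enhances dissipation (Taylor, 1953; Constantin et al., 2008). The second is the use of fast variables in homogenisation (Allaire, 1992). The third is the invariance of Poisson kernels under Möbius flows, familiar from coupled oscillators (Marvel et al., 2009). The new difficulty is that no external stirring is available: the gradient flow must generate it from unknown initial data.

### 1.2 Our contribution

- We prove a lower bound for the nonlinear equation (1), valid for every kernel and target. In particular, (2) fails for every continuous kernel when $d\ge2$. The positive result of Duncan et al. (2023) is therefore confined to dimension one.
- For smooth targets on the torus with $d\ge3$, we match this bound up to a constant:
$$\inf_{\text{kernels}}\ \sup_{\|\rho_0/\pi-1\|_{C^\gamma}\le\delta}\mathrm{KL}(\rho_T|\pi)\ \asymp\ T^{-\max(2\gamma,d)/(d-2)}. \tag{3}$$
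- For $\gamma>d/2$, a time-dependent kernel attains (3), and no fixed kernel does.
- The rate $T^{-d/(d-2)}$ is attainable on every compact set of positive continuous densities. For $\gamma<d/2$, the nonlinear flow thus beats the best rate of its linearisation by a power of $T$.

Section 2 fixes the setting. Section 3 contains the lower bounds and Section 4 the upper bounds. The main construction is in Section 5, and Section 6 concludes. Most proofs are in the appendices.

## 2 Assumptions and Preliminaries

The state space is $\mathbb R^d$ or $\mathbb T^d$, with $d\ge2$, where $\mathbb T$ is the unit circle parametrised by angle. Tori carry normalised Lebesgue measure. We write $\hat f(\xi)$ for Fourier coefficients and $P_B$ for the projection onto the frequencies in $B\subset\mathbb Z^d$. Constants $c,C>0$ may change from line to line.

**Assumption 1.** The target $\pi\propto e^{-V}$ is a probability density with $V\in C^1$. In Sections 4 and 5 the state space is $\mathbb T^d$, $d\ge3$, and $V\in C^\infty$.

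A *kernel* is a continuous, positive semi-definite, $\mathbb R^{d\times d}$-valued function with $K(y,x)=K(x,y)^\top$. Its RKHS $\mathcal H_K$ consists of vector fields. For an orthonormal basis $(w_m)$ and any $w\in\mathcal H_K$,
$$K(x,y)=\sum_mw_m(x)\otimes w_m(y),\qquad |w(x)|^2\le\operatorname{Tr}K(x,x)\,\|w\|_K^2. \tag{4}$$

**Definition 1 (Schedules).** A *schedule* is a measurable family of kernels $(K_t)$. It is *normalised on $Q$* if $\operatorname{Tr}K_t(x,x)\le1$ for all $t$ and all $x\in Q$. It is *normalised* if this holds for all $x$.

Some normalisation is needed, because multiplying a kernel by a constant rescales time. For a fixed kernel and compact $Q$ it is no restriction. A schedule may depend on the target, the time horizon and the class of initial data, but not on the individual datum.

**Definition 2 (Solutions).** A *solution* is a narrowly continuous distributional solution of (1), with $v_t\in\mathcal H_{K_t}$, such that
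$$\mathrm{KL}(\rho_t|\pi)+\int_0^t\|v_s\|_{K_s}^2\,ds\le\mathrm{KL}(\rho_0|\pi)\qquad\text{for all }t. \tag{5}$$

Classical solutions satisfy (5) with equality. Our lower bounds use only the continuity equation and (5), so they do not require uniqueness.

For $\gamma>0$ and $0<\delta\le1/2$, let
$$\mathcal C_{\gamma,\delta}=\Big\{(1+f)\pi:\ \int f\,d\pi=0,\ \|f\|_{C^\gamma}\le\delta\Big\}.$$
We use the following standard inequalities for probability densities:
$$\tfrac12\|\rho-\rho'\|_1^2\le\mathrm{KL}(\rho|\rho')\le\int\frac{(\rho-\rho')^2}{\rho'},\qquad \mathrm{KL}(\rho|\rho')\ge\frac{\|\rho-\rho'\|_2^2}{2\max(\sup\rho,\sup\rho')}. \tag{6}$$

## 3 A lower bound for all kernels

Fix a closed cube $Q$ of side length at most one.

**Theorem 3 (Lower bound).** There are $c,C>0$, depending only on $\pi,Q,\gamma,\delta$, with the following property. For every schedule normalised on $Q$ and every $T\ge1$, there is $\rho_0\in\mathcal C_{\gamma,\delta}$ with $\rho_0/\pi-1\in C_c^\infty(Q)$ such that every solution satisfies
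$$\mathrm{KL}(\rho_T|\pi)\ge\begin{cases}c\,T^{-\max(2\gamma,d)/(d-2)},&d\ge3,\\ e^{-CT},&d=2.\end{cases} \tag{7}$$

**Corollary 4 (Fixed kernels).** Let $K$ be any time-independent kernel.

1. Inequality (2) fails for every $\lambda>0$.
2. For every $\lambda>0$ and all large $T$, there is $\rho_0\in\mathcal C_{\gamma,\delta}$ such that every solution has $\mathrm{KL}(\rho_T|\pi)\ge e^{-\lambda T}$.
3. If $d\ge3$ and $\gamma>d/2$, then (7) holds with any prescribed $c$ once $T$ is large enough.

Since the Stein–log-Sobolev inequality implies (2) by linearisation, it fails as well.

The proofs rest on two lemmas. Fix a nonzero $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. For $\xi\in\mathbb Z^d\setminus\{0\}$, put
$$\phi_\xi(x)=\chi(x)\,(\cos(\xi\cdot x)-m_\xi),\qquad m_\xi=\frac{\int\chi\cos(\xi\cdot x)\,d\pi}{\int\chi\,d\pi}.$$

**Lemma 5 (Trace bound).** For every kernel $K$,
$$\sum_{\xi\ne0}|\xi|^{-2}\,\mathcal E_K(\phi_\xi)\le C\int_Q\operatorname{Tr}K(x,x)\,dx.$$

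**Lemma 6 (Persistence).** Let $\phi\in C_c^\infty(Q)$ satisfy $\int\phi\,d\pi=0$, $|\phi|\le2$ and $\int\phi^2d\pi\ge\sigma>0$. Let $\rho_0=(1+a\phi)\pi$ with $0<a\le1/4$. If the schedule is normalised on $Q$ and
$$\int_0^T\mathcal E_{K_t}(\phi)\,dt+Ta^2\|\nabla\phi\|_\infty^2\le\frac{\sigma^2}{160}, \tag{8}$$
then every solution satisfies $\mathrm{KL}(\rho_T|\pi)\ge\sigma^2a^2/32$.

*Proofs.* See Appendix A.

**Remark 7 (Linearisation around $\pi$).** The linearised equation is $\pi\,\partial_tf+\nabla\cdot(\pi v)=0$, with $v=-\int K_t(\cdot,y)\nabla f(y)\,d\pi(y)$. It satisfies
$$\|f_T\|^2_{L^2(\pi)}+2\int_0^T\|v_t\|^2_{K_t}\,dt=\|f_0\|^2_{L^2(\pi)}.$$
The proof of Lemma 6 applies to it without the second term in (8), so we may take $a=cM^{-\gamma}$ in the proof of Theorem 3. Hence, for $d\ge3$, every $\gamma>0$ and every normalised schedule, the worst-case value of $\|f_T\|^2_{L^2(\pi)}$ is at least $cT^{-2\gamma/(d-2)}$.

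**Remark 8 (Kernels that depend on $\rho$).** Let $V$ be smooth and $d\ge3$. Then (7) also holds for normalised translation-invariant scalar kernels chosen with full knowledge of the solution, for example by the median heuristic.

To see this, replace $\cos(\xi\cdot x)$ by $\cos(M|x|^2)$ in the definitions of $\phi_\xi$ and $m_\xi$, and call the result $\phi$. For $g\in C_c^\infty$, the Fresnel integral formula gives
$$\sup_\omega\Big|\int g(x)\,e^{\pm iM|x|^2+i\omega\cdot x}\,dx\Big|\le C_gM^{-d/2}.$$
By Bochner's theorem, $\mathcal E_K(\phi)\le CM^{2-d}$ for all these kernels simultaneously. The rest of the proof is unchanged.

## 4 Kernels attaining the lower bound

The schedules below are piecewise constant in time, with smooth kernels of finite rank. In particular, (1) is well posed for them.

**Theorem 9 (Smooth data).** Let $\gamma>d/2$. There are $\delta_0,C>0$ and a normalised schedule on $[0,\infty)$ such that
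$$\mathrm{KL}(\rho_t|\pi)\le C(1+t)^{-2\gamma/(d-2)}\qquad\text{for all }t\ge0,\ \rho_0\in\mathcal C_{\gamma,\delta_0}.$$
For uniform $\pi$, the kernels are scalar and translation-invariant.

*Proof.* See Appendix B.

**Theorem 10 (Rough data).** For every $R\ge1$ there is $C=C(\pi,R)$ with the following property. Let $\mathcal C$ be a set of strictly positive continuous probability densities, compact in the uniform norm, with $\rho/\pi\le R$ on $\mathcal C$. For every $T\ge1$ there is a normalised schedule such that
$$\mathrm{KL}(\rho_T|\pi)\le C\,T^{-d/(d-2)}\qquad\text{for all }\rho_0\in\mathcal C.$$

The constant does not depend on the modulus of continuity of $\mathcal C$. The proof occupies Section 5.

**Corollary 11 (Optimal rate).** For every $\gamma>0$ and all small $\delta>0$, relation (3) holds for $T\ge1$. The infimum is over normalised schedules that admit solutions.

*Proof.* Combine Theorem 3 with Theorem 9 if $\gamma>d/2$. Otherwise combine it with Theorem 10, applied to the closure of $\mathcal C_{\gamma,\delta}$. ∎

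**Remark 12.** For $\gamma>d/2$, the exponent in (3) is the limit of the exponent of Chizat et al. (2026) as $s\downarrow d/2$. In this regime the advice of Duncan et al. (2023) to use rough kernels cannot be improved upon. For $\gamma<d/2$, Remark 7 shows that an analysis at equilibrium predicts the wrong optimal rate.

### 4.1 Programmes

A *stage* consists of finitely many smooth vector fields $w_m$ and a duration $\tau$. It means running (1) for time $\tau$ with $K=\sum_mw_m\otimes w_m$. Its *cost* is $\tau\sup_x\sum_m|w_m(x)|^2$. A *programme* is a finite sequence of stages, and its cost is the sum of their costs.

Replacing $(w_m,\tau)$ by $(\lambda w_m,\lambda^{-2}\tau)$ changes neither the outcome nor the cost. A programme of cost at most $T$ can therefore be run as a normalised schedule on $[0,T]$.

During a stage, $v=\sum_mc_mw_m$ with $c_m=\int\pi^{-1}\nabla\cdot(\pi w_m)\,d\rho$. By Moser's theorem (1965), there is a smooth diffeomorphism $\Psi$ that pushes Lebesgue measure forward to $\pi$. For $\tilde w=(D\Psi\,w)\circ\Psi^{-1}$ we have
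$$\pi^{-1}\nabla\cdot(\pi\tilde w)=(\nabla\cdot w)\circ\Psi^{-1}.$$
Thus $\Psi$ carries programmes and solutions for the uniform target to programmes and solutions for $\pi$. It preserves the KL-divergence and $\sup\rho/\pi$, and changes costs and Hölder norms by bounded factors. **From now on the target is uniform.**

Write $H(\rho)=\int\rho\log\rho$ and $f=\rho-1$. On a torus of any dimension, a stage reads
$$v=\sum_mc_mw_m,\qquad c_m=\int\nabla\cdot w_m\,d\rho,\qquad\frac{d}{dt}H(\rho)=-\sum_mc_m^2. \tag{9}$$
Equivalently, $\rho_t=(\Phi_t)_\#\rho_0$, where $\Phi_0=\mathrm{Id}$ and
$$\partial_t\Phi=\sum_mc_m(\Phi)\,w_m\circ\Phi,\qquad c_m(\Phi)=\int(\nabla\cdot w_m)\circ\Phi\,d\rho_0. \tag{10}$$
Let $\mathcal D(\mathbb T^n)$ denote the strictly positive continuous probability densities, with the uniform metric.

**Lemma 13 (Stability).** For every programme and every probability measure $\rho_0$, (10) has a unique solution, consisting of diffeomorphisms. If the fields converge in $C^\infty$ and the initial measures converge weakly, then the maps $\Phi_t$ converge in $C^1$. In particular, a programme acts continuously on $\mathcal D(\mathbb T^n)$.

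For $\Lambda\in\{1,2,4,\dots\}$ we use two kinds of *band-limited stage*.

- The *full stage* has $A=\{0<|\xi|_\infty\le\Lambda\}$ and the scalar kernel $\sum_{\xi\in A}|\xi|^{-2}\cos(\xi\cdot(x-y))$.
- The *directional stage* has $A=A_{\Lambda,i}:=\{|\xi|_\infty\le\Lambda,\ |\xi_i|>\Lambda/2\}$. Its fields are $\xi_i^{-1}\cos(\xi\cdot x)e_i$ and $\xi_i^{-1}\sin(\xi\cdot x)e_i$, for $\xi\in A$.

In both cases, since $d\ge3$,
$$\nabla\cdot v=P_Af,\qquad\frac d{dt}H(\rho)=-\|P_Af\|_2^2,\qquad\sum_m\|w_m\|_\infty^2\le C\Lambda^{d-2}. \tag{11}$$

**Lemma 14 (Band-limited stages).** Let $\rho_0\in\mathcal D(\mathbb T^d)$ satisfy $\rho_0\le2R$ and $H(\rho_0)\le a^2$. Suppose that $\kappa:=\Lambda^{d/2}a\sqrt\tau\le1$. For $0<t\le\tau$ and every $B\supset\{|\xi|_\infty>\Lambda\}$,
$$\sup\rho_t\le e^{C\kappa}\sup\rho_0,\qquad\|P_Bf_t\|_2^2\le\|P_Bf_0\|_2^2+C\kappa a^2,$$
$$\|P_Af_t\|_2^2\le\frac{H(\rho_0)-H(\rho_t)}t+C\kappa a^2, \tag{12}$$
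where $C=C(d,R)$.

*Proofs.* See Appendix B.

## 5 Recycling entropy

In this section and Appendix C, constants depend only on $d$ and $R$ unless stated otherwise.

We first describe the idea. Damping a perturbation of size $a$ and frequency $\Lambda$ directly costs about $\Lambda^{d-2}$. A finely oscillating shear of amplitude $1/\Lambda$ would instead move it to scales where damping is almost free. But a shear is divergence-free, so by (9) the flow has no incentive to perform it.

We therefore couple the shear to a *reservoir* of entropy, stored in another fine oscillation. A reservoir holding entropy $r^2$ can drive a shear of amplitude about $r\sqrt\theta$ at cost $\theta$. This releases entropy of order $(a\Lambda r)^2\theta$, and a fixed fraction of that can be returned to the reservoir. The process amplifies itself once $\theta\gtrsim(a\Lambda)^{-2}$. The two costs $\Lambda^{d-2}$ and $(a\Lambda)^{-2}$ correspond to the two terms in (8).

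### 5.1 Fast variables

Fix distinct indices $i,j,l\in\{1,\dots,d\}$. On the extended torus $\mathbb T^d\times\mathbb T\times\mathbb T$, with variables $(x,y,z)$, consider programmes whose fields have the form
$$W=W^0e_i+W^y\partial_y+W^z\partial_z.$$
Their *horizontal cost* is the cost computed from the components $W^0$ alone.

**Lemma 15 (Lifting).** Consider such a programme, of horizontal cost $\theta$. Let $\mu[\rho]$ be its outcome from the initial density $\rho(x)$. For every compact $\mathcal C\subset\mathcal D(\mathbb T^d)$ there are programmes on $\mathbb T^d$, with costs tending to $\theta$, whose outcomes $\rho^{(n)}$ satisfy
$$\sup_{\rho\in\mathcal C}\ \sup_x\big|\rho^{(n)}(x)-\mu[\rho](x,nx_j,nx_l)\big|\to0\qquad(n\to\infty).$$

*Proof.* See Appendix C.

### 5.2 The reservoir

Let $\mathbb D$ be the unit disc with its hyperbolic metric of curvature $-1$. For $\zeta\in\mathbb D$, the Poisson kernel is
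$$\mathsf P_\zeta(z)=\frac{1-|\zeta|^2}{|e^{\mathrm iz}-\zeta|^2}.$$
A Möbius automorphism $g$ of $\mathbb D$ acts on the circle, and $g_\#\mathsf P_\zeta=\mathsf P_{g(\zeta)}$. Writing $r=\operatorname{dist}(0,\zeta)$, we have
$$E(\zeta):=H(\mathsf P_\zeta)=-\log(1-|\zeta|^2)=\log\frac{1+\cosh r}2.$$

A *state* $(\nu,\zeta)\in\mathcal S:=\mathcal D(\mathbb T^{d+1})\times\mathbb D$ represents the density $\nu(x,y)\mathsf P_\zeta(z)$. Call a field $U=U^0(x,y)e_i+U^y(x,y)\partial_y$ *admissible*.

An *elementary stage* has a single field $U+Z$, where $U$ is admissible and $Z$ generates a Möbius flow in $z$. By (9), it moves the state to $((e^{\sigma U})_\#\nu,\,e^{\sigma Z}\zeta)$, where
$$\dot\sigma=\int(\nabla\cdot U)\circ e^{\sigma U}\,d\nu-\frac{d}{d\sigma}E(e^{\sigma Z}\zeta),\qquad\sigma(0)=0. \tag{13}$$

**Definition 16 (Attainable maps).** A continuous map from a subset of $\mathcal S$ to $\mathcal S$ is *attainable at cost $\theta$* if, on every compact subset of its domain, it is a uniform limit of outcome maps of programmes of elementary stages with horizontal cost at most $\theta$.

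Attainability at a given cost passes to limits that are uniform on compact sets. It also passes to compositions $S_2\circ S_1$, with costs adding. Indeed, given a compact set $\mathcal K$, first approximate $S_2$ on $S_1(\mathcal K)$ by an outcome map $F_2$. Since $F_2$ is continuous on all of $\mathcal S$, any sufficiently accurate approximation of $S_1$ on $\mathcal K$ then works.

Let $\mathcal S_+$ consist of the states with $\zeta\in[0,1)$, and write these as $(\nu,r)$. The next lemma says that a stage can be run while charging the reservoir.

**Lemma 17 (Recycling).** There is a continuous $G:[0,\infty)^2\to[0,\infty)$, satisfying $G(r,D)^2\ge D/2$, with the following property. Let $U_1,\dots,U_N$ be admissible and let $\tau>0$. Let $(\nu_s)$ solve (9) on $\mathbb T^{d+1}$ with these fields and $\nu_0=\nu$. Then a map on $\mathcal S_+$ of the form
$$(\nu,r)\mapsto\big(\nu_s,\ G(r,H(\nu)-H(\nu_s))\big),\qquad s=s(\nu,r)\in[\tau/2,\tau],$$
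is attainable at cost $\tau\sum_m\|U_m^0\|_\infty^2$.

Oscillations in $y$ can be removed and recycled for free.

**Lemma 18 (Wiping).** Put $\bar\nu(x)=\int\nu(x,y)\,dy$. The map
$$(\nu,r)\mapsto\big(\bar\nu,\ G(r,H(\nu)-H(\bar\nu))\big)$$
on $\mathcal S_+$ is attainable at cost zero.

*Proofs.* See Appendix C.

Let $X$ generate unit-speed hyperbolic translation along the real diameter, towards $-1$. Let $J_0(s)=\int_{\mathbb T}e^{-\mathrm is\sin y}\,dy$ be the Bessel function. It satisfies $J_0(s)=1-s^2/4+O(s^4)$, $|J_0(s)|<1$ for $s\ne0$, and $J_0(s)\to0$ at infinity. Hence, for some $c_0>0$,
$$1-J_0(s)^2\ge c_0\min(1,s^2). \tag{14}$$

**Lemma 19 (Stirring).** Let $\theta>0$. On the states in $\mathcal S_+$ that do not depend on $y$, there is a map $(\rho,r)\mapsto(\rho',r')$, attainable at cost $\theta$, such that
$$\rho'(x)=\int\rho(x-\eta\sin y\,e_i)\,dy,\qquad\eta\ge\frac{\sqrt\theta}5\min(r,1),\qquad r'^2\ge\frac{\|\rho\|_2^2-\|\rho'\|_2^2}{4\sup\rho}.$$
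In particular, $\hat\rho'(\xi)=J_0(\eta\xi_i)\hat\rho(\xi)$ and $\sup\rho'\le\sup\rho$.

*Proof.* Run the field $\sin y\,e_i+\theta^{-1/2}X$ for time $\theta$. For $s=\theta^{-1/2}\sigma$, equation (13) becomes
$$\dot s=\theta^{-1}\tanh\frac{r-s}2.$$
It follows that $0\le s\le r/2$ on $[0,\theta]$, and hence $s(\theta)\ge\tanh(r/4)\ge\min(r,1)/5$. The resulting density is $\nu=\rho(x-\eta\sin y\,e_i)$, with $\eta=\sqrt\theta\,s(\theta)$.

Now apply Lemma 18. By (6),
$$H(\nu)-H(\bar\nu)=\mathrm{KL}(\nu|\bar\nu)\ge\frac{\|\nu-\bar\nu\|_2^2}{2\sup\rho}=\frac{\|\rho\|_2^2-\|\rho'\|_2^2}{2\sup\rho}.$$
The bound on $r'$ follows from $G(r,D)^2\ge D/2$. ∎

### 5.3 Amplification

**Lemma 20 (Removing one band).** Let $\mathcal C\subset\mathcal D(\mathbb T^d)$ be compact, with $\rho\le2R$ and $H(\rho)\le a^2\le R$ on $\mathcal C$. Let $A=A_{\Lambda,i}$ and $0<\lambda<1$. There is a programme on $\mathbb T^d$ of cost at most
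$$\frac C{\lambda a^2\Lambda^2}\log\frac{2+\Lambda^da^2}\lambda$$
with the following property. For all $\rho\in\mathcal C$ and $B\supset\{|\xi|_\infty>\Lambda\}$, its outcome $\rho^*=1+f^*$ satisfies
$$\sup\rho^*\le e^\lambda\sup\rho,\qquad\|P_Af^*\|_2^2\le2\lambda a^2,\qquad\|P_Bf^*\|_2^2\le\|P_Bf\|_2^2+\lambda a^2.$$

*Proof.* Put $\tau=\min(1,c_1\lambda^2\Lambda^{-d}a^{-2})$. Choose $c_1$ so small that $\kappa\le1$ and $C\kappa\le\lambda/2$ in Lemma 14.

Starting from $(\rho,0)$, apply Lemma 17 to the fields of the directional stage, with this $\tau$. By (11), this costs at most $C\tau\Lambda^{d-2}\le Ca^{-2}\Lambda^{-2}$. Call the result $(\rho_0,r_0)$. Then apply Lemma 19 repeatedly, with
$$\theta=\frac{C_1}{\lambda a^2\Lambda^2},$$
where $C_1$ is chosen below. Step $k$ has amplitude $\eta_k$ and takes $(\rho_k,r_k)$ to $(\rho_{k+1},r_{k+1})$.

These steps increase neither the supremum nor the modulus of any Fourier coefficient. So Lemma 14 gives, for all $k$,
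$$\sup\rho_k\le e^{\lambda/2}\sup\rho,\qquad\|P_Bf_k\|_2^2\le\|P_Bf\|_2^2+\lambda a^2/2. \tag{15}$$

Suppose that $\|P_Af_n\|_2^2>\lambda a^2$ for some $n$. Then the same holds for all $k\le n$. By (12), the initial stage lowered $H$ by at least $\tau\lambda a^2/4$, so
$$r_0^2\ge\tau\lambda a^2/8.$$
Put $p_k=\min(1,\Lambda\eta_k/2)$. Since $|\xi_i|>\Lambda/2$ on $A$, Lemma 19 and (14) give, for $k\le n$,
$$r_{k+1}^2\ge c\lambda a^2p_k^2.$$

As $\lambda a^2\le R$, these two bounds remain valid for $\min(r_0,1)$ and $\min(r_{k+1},1)$ after decreasing the constants. If $C_1$ is large enough, the bound on $\eta_k$ in Lemma 19 now yields
$$p_0\ge\sqrt\tau,\qquad p_{k+1}\ge\min(1,2p_k).$$
Therefore $p_k=1$ for $k_0\le k\le n$, where $k_0=\lceil\log_2\tau^{-1/2}\rceil$.

Each step with $p_k=1$ multiplies $\|P_Af_k\|_2^2$ by at most $1-c_0$, and $\|f_0\|_2^2\le Ca^2$ by (6). This forces $n\le k_0+C\log(2/\lambda)$. Hence there is a single number
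$$n\le C\log\frac{2+\Lambda^da^2}\lambda$$
such that $\|P_Af_n\|_2^2\le\lambda a^2$ for every $\rho\in\mathcal C$.

Finally, run the field $X$ alone. This gives $\dot r=-\tanh(r/2)$ at no horizontal cost, so $(\rho,0)\mapsto(\rho_n,0)$ is attainable at the stated cost. Since $\mathsf P_0=1$, Lemma 15 provides a programme on $\mathbb T^d$ whose outcome is arbitrarily close to $\rho_n$, uniformly in $x$ and in $\rho\in\mathcal C$. Together with (15), this proves the lemma. ∎

**Lemma 21 (Halving).** There are $\varepsilon_0\in(0,1)$ and $C_2$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Let $\mathcal C\subset\mathcal D(\mathbb T^d)$ be compact, with $\rho\le2Re^{-C_2\varepsilon}$ and $H(\rho)\le a^2\le R$ on $\mathcal C$. Then a programme of cost at most $C\varepsilon^{-5}a^{-2+4/d}$ achieves, for every $\rho\in\mathcal C$,
$$H(\rho^*)\le a^2/4,\qquad\sup\rho^*\le e^{C_2\varepsilon}\sup\rho.$$

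*Proof.* Let $M$ be the largest element of $\{1,2,4,\dots\}$ with $M^{d/2}a\le\varepsilon^2$, and put $M=1/2$ if there is none. In both cases,
$$(2M)^{d/2}a>\varepsilon^2,\qquad M^da^2\le R.$$
By compactness, there is a power of two $\Lambda_*\ge2M$ such that $\|P_{\{|\xi|_\infty>\Lambda_*\}}f\|_2^2\le\varepsilon a^2$ on $\mathcal C$.

For $\Lambda=\Lambda_*,\Lambda_*/2,\dots,2M$, and within each $\Lambda$ for $i=1,\dots,d$, apply Lemma 20 with $\lambda=\varepsilon M/\Lambda$. Each application is to the image of $\mathcal C$ under the preceding programmes. This image is compact by Lemma 13, and $H\le a^2$ on it by (9). The numbers $\lambda$ sum to at most $d\varepsilon$, so the supremum grows by a factor at most $e^{d\varepsilon}$.

In the application indexed by $(\Lambda,i)$, take
$$B=\{|\xi|_\infty>\Lambda\}\cup A_{\Lambda,1}\cup\dots\cup A_{\Lambda,i-1}.$$
The squared norm of the outcome on $B\cup A_{\Lambda,i}$ exceeds that of the input on $B$ by at most $3\lambda a^2$. At the end, therefore,
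$$\|P_{\{|\xi|_\infty>M\}}f\|_2^2\le(1+3d)\varepsilon a^2.$$
The total cost is bounded, independently of $\Lambda_*$, by
$$\sum_{\Lambda\ge2M}\frac C{\varepsilon a^2M\Lambda}\log\frac\Lambda{\varepsilon M}\le\frac C{\varepsilon^2a^2M^2}\le C\varepsilon^{-5}a^{-2+4/d}.$$

If $M\ge1$, finish with the full stage for $\Lambda=M$ and $\tau=1/\varepsilon$. Its cost is at most $C\varepsilon^{-1}M^{d-2}\le C\varepsilon^{-1}a^{-2+4/d}$, and Lemma 14 applies with $\kappa\le\varepsilon$. If $M=1/2$, no nonzero frequency remains to be treated.

In both cases $H(\rho^*)\le\|f^*\|_2^2\le C\varepsilon a^2$. Choose $\varepsilon_0$ so that this is at most $a^2/4$. Let $C_2$ be $d$ plus the constant of Lemma 14. This also ensures that all intermediate inputs are bounded by $2R$. ∎

*Proof of Theorem 10.* Initially $H\le\log R\le R$. For $n=0,\dots,N-1$, apply Lemma 21 with
$$a_n=2^{-n}\sqrt R,\qquad\varepsilon_n=\varepsilon_*(N-n)^{-2},$$
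where $\varepsilon_*\le\varepsilon_0$ and $2C_2\varepsilon_*\le\log2$. Then $C_2\sum_n\varepsilon_n\le\log2$, so the hypothesis on the supremum holds at every step.

The final entropy is at most $R4^{-N}$. Since $2-4/d>0$, the total cost is at most
$$C\sum_{n<N}(N-n)^{10}\,2^{n(2-4/d)}\le C\,4^{N(d-2)/d}.$$
Take the largest $N$ for which the right-hand side is at most $T$, or $N=0$ if there is none. ∎

## 6 Conclusions

In dimension at least two, no fixed continuous kernel gives an exponential rate uniformly over a Hölder ball. On the torus with $d\ge3$, the best rate available to any schedule is (3). Above the threshold $\gamma=d/2$ it agrees with the linearised prediction. Below it, the nonlinearity of (1) can be exploited.

The kernels of Theorem 10 oscillate rapidly and we have no bound on their derivatives. They establish the sharpness of Theorem 3 and are not proposed as an algorithm. We do not know whether scalar or time-independent kernels can attain the same rate. We have also not determined the optimal rate for schedules when $d=2$, or on $\mathbb R^d$, where the tails may cause a further loss.

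## Appendix A. Proofs for Section 3

*Proof of Lemma 5.* For a continuous vector field $w$,
$$\int w\cdot\nabla\phi_\xi\,d\pi=-\xi\cdot\!\int\chi w\sin(\xi\cdot x)\,d\pi+\int(w\cdot\nabla\chi)\cos(\xi\cdot x)\,d\pi-m_\xi\int w\cdot\nabla\chi\,d\pi.$$
The cube $Q$ lies in one period cell, and $\pi$ is bounded on it. Bessel's inequality gives $\sum_\xi m_\xi^2<\infty$, and then
$$\sum_{\xi\ne0}|\xi|^{-2}\Big(\int w\cdot\nabla\phi_\xi\,d\pi\Big)^2\le C\int_Q|w|^2\,dx.$$
Sum over an orthonormal basis of $\mathcal H_K$ and use (4). ∎

*Proof of Lemma 6.* By (6), $\mathrm{KL}(\rho_0|\pi)\le4a^2$. Hence (5) and (6) give
$$\int_0^T\|v_t\|_{K_t}^2\,dt\le4a^2,\qquad\|\rho_t-\pi\|_1\le3a.$$
Put $F(t)=\int\phi\,d\rho_t$, so that $F(0)\ge\sigma a$. The continuity equation and (4) imply, for almost every $t$,
$$|F'(t)|\le\Big|\int\nabla\phi\cdot v_t\,d\pi\Big|+\Big|\int\nabla\phi\cdot v_t\,d(\rho_t-\pi)\Big|\le\|v_t\|_{K_t}\Big(\mathcal E_{K_t}(\phi)^{1/2}+3a\|\nabla\phi\|_\infty\Big).$$
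By Cauchy–Schwarz and (8),
$$|F(T)-F(0)|\le2a\,(10\sigma^2/160)^{1/2}=\sigma a/2.$$
Thus $2\|\rho_T-\pi\|_1\ge F(T)\ge\sigma a/2$, and (6) concludes the proof. ∎

*Proof of Theorem 3.* The functions $\phi_\xi$ are centred and satisfy
$$|\phi_\xi|\le2,\qquad\|\nabla\phi_\xi\|_\infty\le C|\xi|,\qquad\|\phi_\xi\|_{C^\gamma}\le C|\xi|^\gamma.$$
The numbers $\int\phi_\xi^2\,d\pi$ are positive and tend to $\frac12\int\chi^2d\pi$ as $|\xi|\to\infty$, by the Riemann–Lebesgue lemma. So they are bounded below by some $\sigma>0$.

For $M\ge2$, put $S(M)=\sum_{0<|\xi|\le M}|\xi|^{-2}$. Integrating Lemma 5 in time, we find $\xi$ with $0<|\xi|\le M$ and
$$\int_0^T\mathcal E_{K_t}(\phi_\xi)\,dt\le\frac{CT}{S(M)}.$$

If $d\ge3$, then $S(M)\ge cM^{d-2}$. Take $a=cM^{-\max(\gamma,d/2)}$, with $c$ so small that $a\le1/4$ and $(1+a\phi_\xi)\pi\in\mathcal C_{\gamma,\delta}$. The left-hand side of (8) is at most $CTM^{2-d}$. So (8) holds for $M=C'T^{1/(d-2)}$ with $C'$ large.

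If $d=2$, then $S(M)\ge c\log M$. Take $a=cM^{-\max(\gamma,2)}$. The left-hand side of (8) is at most $CT(1/\log M+M^{-2})$. So (8) holds for $M=e^{C'T}$ with $C'$ large.

In both cases Lemma 6 gives (7). ∎

*Proof of Corollary 4.* After rescaling time, $K$ is normalised on $Q$. The series in Lemma 5 converges, while $S(M)\to\infty$. Applying the preceding averaging argument to a tail of the series gives
$$\min_{0<|\xi|\le M}\mathcal E_K(\phi_\xi)=o(1/S(M)).$$
Since $\int\phi_\xi^2\,d\pi\ge\sigma$, this proves the first claim.

Now fix any $\lambda'>0$ and choose $a$ as above. If $d=2$, then (8) holds for large $T$ with $M=e^{\lambda'T}$. If $d\ge3$ and $\gamma>d/2$, it holds for large $T$ with $M=\lambda'T^{1/(d-2)}$. Since $\lambda'$ is arbitrary, this proves the third claim, and the second for $d=2$. For $d\ge3$ the second claim follows from (7). ∎

## Appendix B. Proofs for Section 4

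*Proof of Lemma 13.* The right-hand side of (10) is bounded and Lipschitz in $\Phi$ for the uniform norm, which gives existence and uniqueness. Since $|c_m|\le\|\nabla\cdot w_m\|_\infty$, the map $\Phi_t$ is the flow of a field bounded in every $C^k$. It is therefore a diffeomorphism, with $C^2$ bounds independent of $\rho_0$.

The functions $(\nabla\cdot w_m)\circ\Phi_t$ form a relatively compact family in $C^0$. Weak convergence of the initial measures is thus uniform on this family. Gronwall's lemma gives uniform convergence of the flows, and interpolation with the $C^2$ bounds gives convergence in $C^1$. The last claim follows from $\rho_t=(\rho_0/\det D\Phi_t)\circ\Phi_t^{-1}$. ∎

*Proof of Lemma 14.* By (9), (11) and Cauchy–Schwarz,
$$\Lambda\|v\|_\infty+\|\nabla\cdot v\|_\infty\le C\Lambda^{d/2}\|P_Af\|_2,\qquad\int_0^\tau\|P_Af\|_2\,dt\le a\sqrt\tau.$$
The time integral of $\Lambda\|v\|_\infty+\|\nabla\cdot v\|_\infty$ is therefore at most $C\kappa$. This gives the bound on $\sup\rho_t$, and then $\|f_t\|_2^2\le Ca^2$ by (6).

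We have $\partial_tf=-P_Af-\nabla\cdot(fv)$. For $B'\subset\{|\xi|_\infty\le\Lambda\}$ it follows that
$$\frac d{dt}\|P_{B'}f\|_2^2=-2\|P_{A\cap B'}f\|_2^2+O(\Lambda\|v\|_\infty a^2). \tag{16}$$
Changing variables along the flow also gives
$$\frac d{dt}\|f\|_2^2=-\int\rho^2\,\nabla\cdot v=-2\|P_Af\|_2^2-\int f^2\,\nabla\cdot v. \tag{17}$$
Subtract (16), with $B'=\mathbb Z^d\setminus B$, from (17) and integrate. This proves the bound on $P_Bf_t$.

Taking $B'=A$ in (16) gives $\|P_Af_t\|_2^2\le\|P_Af_s\|_2^2+C\kappa a^2$ for $s\le t$. Averaging over $s\in[0,t]$ and using (11) proves (12). ∎

*Proof of Theorem 9.* As in Chizat et al. (2026), we propagate a high norm while a low norm decays. For $n=0,1,2,\dots$, run the full stage with $\Lambda=2^n$ for the time $\tau$ defined by $e^{-\tau}=4^{-\gamma}/2$. Let $\rho_0\in\mathcal C_{\gamma,\delta}$. By mollification and Lemma 13, we may assume that $\rho_0$ is smooth.

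For $L\ge1$, put
$$h_L(\xi)=|\xi|^\gamma\min(|\xi|/L,\,L/|\xi|)^{\gamma/2},\qquad h_L(0)=0,\qquad\mathcal N(f)=\sup_L\|h_L\hat f\|_{\ell^2}.$$
Summing over dyadic annuli shows that $\mathcal N(f)$ is equivalent to the Besov norm $\sup_LL^\gamma\|P_{\{L\le|\xi|<2L\}}f\|_2$. In particular, $\mathcal N(f_0)\le C\delta$ and
$$\|P_{\{|\xi|_\infty>\Lambda\}}f\|_2\le C\Lambda^{-\gamma}\mathcal N(f),\qquad\|\hat f\|_{\ell^1}\le C\Lambda^{d/2}\|f\|_2+C\Lambda^{d/2-\gamma}\mathcal N(f). \tag{18}$$

Uniformly in $L$, the weight $h=h_L$ satisfies
$$|\xi|\,|h(\xi)-h(\xi')|\le C|\xi-\xi'|\,\big(h(\xi')+h(\xi-\xi')\big).$$
For $|\xi-\xi'|\le|\xi'|/2$, this follows from $|\nabla h|\le Ch/|\xi|$. Otherwise $|\xi|,|\xi'|\le3|\xi-\xi'|$, and it follows because $h$ is radially increasing and doubling.

Define $g$ by $\hat g=h\hat f$. Then $\partial_tg=-P_Ag-\nabla\cdot(gv)-e$, where
$$\hat e(\xi)=\sum_{\xi'}(h(\xi)-h(\xi'))\,\mathrm i\xi\cdot\hat v(\xi-\xi')\,\hat f(\xi').$$
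Since $|\xi||\hat v(\xi)|\le|\hat f(\xi)|$, Young's inequality gives $\|e\|_2\le C\|\hat f\|_{\ell^1}\|g\|_2$. Also $\int g\,\nabla\cdot(gv)=\frac12\int g^2\,\nabla\cdot v$. Hence
$$\mathcal N(f_t)\le C\delta\exp\Big(C\int_0^t\|\hat f_s\|_{\ell^1}\,ds\Big).$$

Consider the maximal time interval on which both $\|\hat f\|_{\ell^1}$ and its time integral are at most one. There $\mathcal N(f)\le C\delta$. During stage $n$, (17) and (18) give
$$\frac d{dt}\|f\|_2^2\le-\|f\|_2^2+C\delta^24^{-\gamma n}.$$
By induction and the choice of $\tau$, we have $\|f\|_2^2\le C\delta^24^{-\gamma n}$ during stage $n$. Then (18) gives $\|\hat f\|_{\ell^1}\le C\delta\,2^{n(d/2-\gamma)}$, which is summable in $n$. For small $\delta$, both bootstrap bounds hold with $1/2$ in place of one, so the interval is $[0,\infty)$.

After normalisation, stage $n$ lasts at most $C2^{n(d-2)}$, by (11). Together with $H(\rho)\le\|f\|_2^2$, this gives the stated rate. ∎

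## Appendix C. Proofs for Section 5

*Proof of Lemma 15.* Let $\iota_n(x)=(x,nx_j,nx_l)$. For each field $W$ of the programme, put
$$W^n=W+n^{-1}(W^ye_j+W^ze_l),\qquad w^n=\big(W^0e_i+n^{-1}W^ye_j+n^{-1}W^ze_l\big)\circ\iota_n.$$
Use the fields $w^n$ on $\mathbb T^d$, with the original durations. The costs tend to $\theta$.

Because $i,j,l$ are distinct, the chain rule gives the exact identities
$$D\iota_n\,w^n=W^n\circ\iota_n,\qquad\nabla\cdot w^n=(\nabla\cdot W^n)\circ\iota_n.$$
Let $\varphi^n$ solve (10) on $\mathbb T^d$, with fields $w^n$ and initial measure $\rho$. Let $\Phi^n$ solve (10) on the extended torus, with fields $W^n$ and initial measure $(\iota_n)_\#\rho$. By the identities and uniqueness, the two systems have the same coefficients $c_m$, and
$$\iota_n\circ\varphi^n=\Phi^n\circ\iota_n,\qquad\det D\varphi^n=(\det D\Phi^n)\circ\iota_n.$$
The second equality follows from Liouville's formula. Regarding $\rho$ as a density on the extended torus, we obtain
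$$\rho^{(n)}=\big[(\rho/\det D\Phi^n)\circ(\Phi^n)^{-1}\big]\circ\iota_n.$$

Now let the initial density vary along a sequence $\rho_n\to\rho$ in $\mathcal C$. By the Riemann–Lebesgue lemma, $(\iota_n)_\#\rho_n$ converges weakly to $\rho(x)\,dx\,dy\,dz$. By Lemma 13, the function in square brackets converges uniformly to $\mu[\rho]$. Compactness of $\mathcal C$ and continuity of $\rho\mapsto\mu[\rho]$ give uniformity over $\mathcal C$. ∎

*Proof of Lemma 17.* **Step 1: alignment.** We show that $(\nu,\zeta)\mapsto(\nu,|\zeta|)$ is attainable at cost zero on $\{\operatorname{Re}\zeta\ge0\}$.

Take $U=0$, and let $Z$ generate hyperbolic rotations about $-\beta$, where $0<\beta<1$. Let $\alpha$ be the angle at $-\beta$ between $\zeta$ and $0$. By the hyperbolic law of cosines, $\cosh r=A_1-A_2\cos\alpha$, where $A_1$ and $A_2>0$ are constant along the rotation. Equation (13) becomes
$$\dot\alpha=-\frac{A_2\sin\alpha}{1+\cosh r}.$$
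For $\operatorname{Re}\zeta\ge0$, the initial angle is not a straight angle. So $\alpha\to0$, uniformly on compact sets. The limit point is real, lies to the right of $-\beta$, and is within hyperbolic distance $2\operatorname{dist}(0,\beta)$ of $|\zeta|$. Choosing $\beta$ small and then the duration large proves the claim.

**Step 2: one short stage.** Let $Y$ generate unit-speed translation along the imaginary diameter. From $(\nu,r)\in\mathcal S_+$, run $U_m+\Delta^{-1/2}Y$ for a short time $\Delta$, and then align. This is attainable at cost $\Delta\|U_m^0\|_\infty^2$.

Translation by $s$ keeps $\operatorname{Re}\zeta\ge0$. By the hyperbolic Pythagorean theorem, it changes $\cosh r$ to $\cosh r\cosh s$. Put
$$\ell=\log\cosh r,\qquad b=\frac1{1+e^{-\ell}}\in[\tfrac12,1),\qquad\psi(\ell)=\frac{1-e^{-b}}b\in[\tfrac12,1].$$
Along the translation,
$$\frac{dE}{ds}=\frac{b\sinh s}{1-b+b\cosh s}=bs+O(s^3).$$
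This derivative has the sign of $s=\Delta^{-1/2}\sigma$, so (13) gives $\sigma=O(\Delta)$. Here and below, the implied constants depend only on the fields and $\tau$.

With $c_m=\int\nabla\cdot U_m\,d\nu$, equation (13) now reads
$$\dot\sigma=c_m-b\sigma/\Delta+O(\Delta).$$
Consequently
$$\sigma(\Delta)=\Delta\psi(\ell)c_m+O(\Delta^2),$$
and $\ell$ increases by $\log\cosh s=\frac12\Delta\psi(\ell)^2c_m^2+O(\Delta^2)$.

**Step 3: splitting.** Take $\Delta=\tau/p$. Perform Step 2 for $m=1,\dots,N$, and repeat this sweep $p$ times. The resulting map is attainable at the stated cost. Up to an error $O(\Delta^2)$ in the uniform norm, each sweep is an Euler step for
$$\partial_t\Phi=\psi(\ell)\sum_mc_m(\Phi)\,U_m\circ\Phi,\qquad\dot\ell=\tfrac12\psi(\ell)^2\sum_mc_m(\Phi)^2, \tag{19}$$
where $c_m(\Phi)=\int(\nabla\cdot U_m)\circ\Phi\,d\nu$.

The right-hand side of (19) is bounded and Lipschitz, uniformly in $\nu$. The scheme therefore converges as $p\to\infty$, uniformly in the initial state. The composed maps are bounded in $C^2$, since the numbers $|\sigma|$ have bounded sum. So they converge in $C^1$, and the densities converge uniformly on compact sets of states. Hence the time-$\tau$ map of (19) is attainable.

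The first equation in (19) is (10) run at speed $\psi\in[\frac12,1]$. This gives the density $\nu_s$ for some $s\in[\tau/2,\tau]$. The entropy $D$ lost by $\nu$ satisfies $\dot D=\psi\sum_mc_m^2$. So $\ell$ is determined by its initial value and by $D$, through
$$\frac{d\ell}{dD}=\frac{\psi(\ell)}2\ge\frac14.$$
This equation defines $G$, and $r^2\ge2\log\cosh r=2\ell\ge D/2$. ∎

*Proof of Lemma 18.* Let $\mathcal K\subset\mathcal D(\mathbb T^{d+1})$ be compact, with $0<\alpha\le\nu\le\beta$ on $\mathcal K$. We construct fields parallel to $\partial_y$ and a time $\tau$ such that $\|\nu_t-\bar\nu\|_\infty$ is as small as prescribed, for all $t\in[\tau/2,\tau]$ and $\nu_0\in\mathcal K$. These fields have no horizontal cost, so Lemma 17 and the continuity of $G$ and $H$ then prove the claim. In this proof, constants may depend on $\alpha,\beta,\tau$, but not on $n$ or $\nu_0$.

Let $F_n$ be the product Fejér kernel on $\mathbb T^{d+1}$. For $(\xi,m)$ in its spectrum with $m\ne0$, take the fields
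$$\hat F_n(\xi,m)^{1/2}m^{-1}\cos(\xi\cdot x+my)\,\partial_y,\qquad\hat F_n(\xi,m)^{1/2}m^{-1}\sin(\xi\cdot x+my)\,\partial_y.$$
The velocity is $v\,\partial_y$ with $v=F_n*u$, where $u$ is the $y$-primitive of $\nu-\bar\nu$ with zero mean in $y$. The marginal $\bar\nu$ is constant in time. Along characteristics,
$$\frac d{dt}\log\nu=-F_n*(\nu-\bar\nu). \tag{20}$$

Fix $\tau$. Let $[0,\tau_n]\subset[0,\tau]$ be the maximal interval on which $\alpha/2\le\nu\le2\beta$. We show that on this interval the densities $\nu_t$ are equicontinuous, uniformly in $n$ and $\nu_0$.

**Continuity in $y$.** Since $|\partial_yv|\le2\beta$, the flow in $y$ between any two times is Lipschitz with constant $L=e^{2\beta\tau}$. Let $\omega_t$ be the modulus of continuity of $\log\nu_t$ in $y$, uniformly in $x$. Convolution with $F_n$ does not increase moduli of continuity, and $\omega_t(Ls)\le(L+1)\omega_t(s)$. So (20) gives
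$$\omega_t(s)\le(L+1)\Big(\omega_0(s)+2\beta\int_0^t\omega_{t'}(s)\,dt'\Big).$$
By Gronwall's lemma, $\omega_t\le C\omega_0$.

**Continuity in $x$.** Integrating the continuity equation in $y$ shows that $u$ is $C^1$ in $(t,y)$, with
$$\partial_tu+v\,\partial_yu=-\bar\nu v+\int v\,\partial_yu\,dy.$$
For $h\in\mathbb R^d$, write $g^h(x,y)=g(x+h,y)$ and $\delta_hg=g^h-g$. After an integration by parts,
$$\partial_t\delta_hu+v^h\partial_y\delta_hu=-\delta_hv\,\partial_yu-\delta_h(\bar\nu v)+\int\big(\delta_hv\,\partial_yu-\delta_hu\,\partial_yv^h\big)\,dy.$$
Since $\|\delta_hv\|_\infty\le\|\delta_hu\|_\infty$, the right-hand side is bounded by $C(\|\delta_hu\|_\infty+\|\delta_h\bar\nu\|_\infty)$. Integrating along characteristics and using Gronwall's lemma gives $\|\delta_hu_t\|_\infty\le C\|\delta_h\nu_0\|_\infty$.

Now compare $\partial_y\delta_hu=\delta_h(\nu-\bar\nu)$ with its average over a $y$-interval of length $s$. This yields
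$$\|\delta_h(\nu_t-\bar\nu)\|_\infty\le Cs^{-1}\|\delta_h\nu_0\|_\infty+C\omega_0(s)\qquad\text{for all }s>0.$$
Equicontinuity follows, because $\mathcal K$ is equicontinuous.

**Conclusion.** By Fejér's theorem, (20) becomes
$$\frac d{dt}\log\nu=\bar\nu-\nu+e,\qquad|e|\le e_n,$$
where $e_n\to0$ independently of $\nu_0\in\mathcal K$. Since $\alpha\le\bar\nu\le\beta$, we get $\alpha e^{-\tau e_n}\le\nu\le\beta e^{\tau e_n}$ on $[0,\tau_n]$. Thus $\tau_n=\tau$ for large $n$.

Finally, $|\nu-\bar\nu|\ge\frac\alpha2|\log(\nu/\bar\nu)|$, so
$$|\log(\nu_t/\bar\nu)|\le e^{-\alpha t/2}\log(\beta/\alpha)+\tau e_n\qquad(0\le t\le\tau).$$
Choosing first $\tau$ and then $n$ large completes the proof. ∎

## References

G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.*, 23:1482–1518, 1992.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

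S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. In *NeurIPS*, 2020.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.*, 168:643–674, 2008.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. *J. Mach. Learn. Res.*, 24, 2023. arXiv:1912.00894.

Q. Liu. Stein variational gradient descent as gradient flow. In *NeurIPS*, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. In *NeurIPS*, 2016.

J. Lu, Y. Lu, and J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.*, 51:648–671, 2019.

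S. A. Marvel, R. E. Mirollo, and S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos*, 19:043104, 2009.

M. Melcher, S. Weissmann, A. C. Wilson, and J. Zech. Adaptive kernel selection for Stein variational gradient descent. arXiv:2510.02067, 2025.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

G. I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. *Proc. R. Soc. Lond. A*, 219:186–203, 1953.

T. Teolis and M. V. de Hoop. Target-adapted Green-Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.

D. Wang, Z. Tang, C. Bajaj, and Q. Liu. Stein variational gradient descent with matrix-valued kernels. In *NeurIPS*, 2019.
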